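\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\NP}{n_\mathrm{p}}
\newcommand{\NU}{n_\mathrm{u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{Universal scheduling signals for affine LPV behaviors generated by oscillators and polynomial maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a scheduling signal universal if it turns every observable LPV state-space representation with affine dependence, of any dimension, into an observable time-varying system. In discrete time, state matrices are assumed invertible. The trajectories along one universal signal determine the whole manifest behavior. We ask whether a finite-dimensional polynomial system can generate such a signal. In continuous time, we show that an analytic signal $p$ which, with its derivatives, moves on an algebraic curve is universal if and only if $dt,p_1dt,\ldots,p_{\NP}dt$ are linearly independent holomorphic differentials on the associated compact Riemann surface. Thus every nonzero solution of $\ddot p+p^5=0$ is universal, whereas no solution of $\ddot p+p^3=0$ is. Multisines are never universal. In discrete time, an orbit of a scalar polynomial map is universal if and only if it is infinite and the map has degree at least three. Finally, in continuous time, one periodic experiment, independent of $n$, separates the input-output functions of representations with at most $n$ states by $O(n^2)$ Taylor coefficients of the output. This order of growth is optimal.
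\end{abstract}

\section{Introduction}

A \emph{linear parameter-varying} (LPV) system describes a family of linear time-varying systems, one for each \emph{scheduling signal}. Its \emph{manifest behavior} collects the input-output trajectories of the entire family. An experiment involves one scheduling signal, so it sees only one member. We study when that member carries all the information, for LPV state-space representations with static affine dependence on the scheduling (\emph{LPV-SSAs}).

\textbf{Prior work on universal inputs and motivation.}
Petreczky, T\'oth and Merc\`ere \cite{PTM23} proved, under a regularity assumption, that an LPV-SSA is a minimal realization of its behavior exactly when it is observable. Their main tool is an \emph{observability revealing} scheduling signal \cite[Theorem 5]{PTM23}, along which the output determines the initial state. It is obtained from universal inputs for bilinear systems \cite{GI77,Sus79,WS95}. It depends on the representation and is not given explicitly.

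Sontag and Wang \cite{SW08} proved that there are smooth inputs which are universal for all analytic systems at once. No analytic input has this property, because a copy of it can be built into an analytic system. For bilinear systems, steps and single pulses are insufficient for identification, while a family of pulses suffices generically \cite{SWM09}.

Test signals such as multisines, chirps and chaotic sequences come from finite-dimensional autonomous generators. One might expect that a large enough LPV-SSA can always contain a copy of the generator and use it to cancel its own output. This is what happens for multisines, for the Duffing oscillator and for the logistic map. We show that it does not happen for all generators, and we locate the boundary for the simplest ones.

\textbf{Contribution.}
We call a scheduling signal \emph{universal} if it reveals observability for all regular LPV-SSAs of all dimensions.
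\begin{itemize}
\item In continuous time, we give a necessary and sufficient condition for universality of analytic signals which, with their derivatives, move on an algebraic curve. In particular, a planar polynomial oscillator generates a periodic universal signal for any number of scheduling variables.
\item In discrete time, we find the exact degree from which the infinite orbits of a scalar polynomial map, read out through their first $\NP$ powers, are universal.
\item We show that the trajectories along a universal signal determine the behavior. In continuous time, we give one periodic experiment for which $O(n^2)$ Taylor coefficients determine the input-output function among representations with at most $n$ states, and we prove a lower bound of the same order.
\end{itemize}
All results concern exact data. Section \ref{sec:prior} identifies the ingredients taken from algebraic geometry and from the theory of multiplicity estimates.

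\textbf{Outline.}
Section \ref{sec:pre} fixes the notation and states the questions. Section \ref{sec:main} answers them, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:pre}

In continuous time (CT), $\mathbb{T}=[0,\infty)$ and $\xi x=\dot x$. In discrete time (DT), $\mathbb{T}=\mathbb{N}$ and $(\xi x)(t)=x(t+1)$. Throughout, $\NP\ge1$ and the scheduling set $\mathbb{P}\subseteq\R^{\NP}$ is convex with non-empty interior. An LPV-SSA is a system
\begin{equation}\label{eq:lpv}
\Sigma\ \left\{\begin{aligned}
\xi x&=A(p)x+B(p)u,\\ y&=C(p)x+D(p)u,
\end{aligned}\right.
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^{\NU}$ and $p(t)\in\mathbb{P}$. We put $p_0=1$ and write $A(p)=\sum_{i=0}^{\NP}p_iA_i$, and likewise for $B,C,D$. In CT, the signals $u$ and $p$ are piecewise continuous. Following \cite{PTM23}, we say that $\Sigma$ satisfies the \emph{regularity certificate} (RC) if time is continuous, or if $A(\mathbf{p})$ is invertible for all $\mathbf{p}\in\mathbb{P}$.

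The \emph{input-output (i/o) function} $\Y_{\Sigma,x}$ maps $(u,p)$ to the output generated from the initial state $x$. The \emph{manifest behavior} $\mathcal{B}(\Sigma)$ is the set of all triples $(\Y_{\Sigma,x}(u,p),u,p)$. Its \emph{slice} at $p$ is
\[
\mathcal{B}_p(\Sigma)=\{(y,u)\mid (y,u,p)\in\mathcal{B}(\Sigma)\}.
\]
The representation is \emph{observable} if $x\mapsto\Y_{\Sigma,x}$ is injective. Let $\mathcal{N}$ be the intersection of the kernels of all products $C_iA_{i_1}\cdots A_{i_k}$, $k\ge0$. We use the following facts.

\textbf{(F1)} $\Y_{\Sigma,x}=\Y_{\Sigma,0}$ if and only if $x\in\mathcal{N}$. The quotient map $\Pi:\R^n\to\R^n/\mathcal{N}$ defines an observable LPV-SSA $\Sigma_{\mathrm O}$, the \emph{observability reduction}. It inherits RC and satisfies $\Y_{\Sigma_{\mathrm O},\Pi x}=\Y_{\Sigma,x}$ \cite{PTM17}, \cite[Procedure 1, Remark 1]{PTM23}. In particular, if $\Sigma$ is observable, then no nonzero subspace of $\C^n$ is invariant under all $A_i$ and annihilated by all $C_i$.

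\textbf{(F2)} Under RC, a minimal realization of a controllable behavior is observable and span-reachable from zero \cite[Theorem 3]{PTM23}. Two LPV-SSAs with these two properties and the same i/o function from the zero state are isomorphic \cite{PTM17}.

Here a behavior is controllable if any initial segment of a trajectory can be joined to a delayed copy of any other trajectory. Span-reachability from zero means that the states reachable from zero span $\R^n$.

Fixing $p$ in \eqref{eq:lpv} gives a time-varying system $\Sigma(p)$. It is \emph{observable on} $[t_1,t_2]$ if $x=0$ is the only solution of $\xi x=A(p)x$, $C(p)x=0$ on that interval.

\begin{definition}
A scheduling signal $p$, continuous in the CT case, is \emph{universal} if for every observable LPV-SSA $\Sigma$ satisfying RC and every $t_1\in\mathbb{T}$, there is $t_2>t_1$ such that $\Sigma(p)$ is observable on $[t_1,t_2]$.
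\end{definition}

There is no bound on the dimension of $\Sigma$ in this definition. For analytic $p$ in CT, observability on one interval of positive length implies observability on all of them.

\begin{example}\label{ex:duffing}
Let $\NP=1$. The LPV-SSA
\begin{gather*}
\dot x_1=0,\quad \dot x_2=x_3,\quad \dot x_3=-px_4,\quad \dot x_4=2px_3,\\
y=x_2-px_1
\end{gather*}
has $\mathcal{N}=0$. If $\ddot p+p^3=0$, then $x=(1,p,\dot p,p^2)$ is a nonzero solution with $y=0$. Hence no solution of this Duffing equation is universal.
\end{example}

To measure the complexity of an analytic signal $p$, let $K_p=\C(p,\dot p,\ddot p,\ldots)$ be the field of meromorphic functions on $[0,\infty)$ generated by its components and their derivatives.

\begin{definition}
The \emph{order} of an analytic signal $p$ is the transcendence degree of $K_p$ over $\C$.
\end{definition}

Signals of order zero are constant. A polynomial function of a trajectory of a polynomial vector field has finite order. If the trajectory lies on an algebraic curve, the order is at most one.

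Let $p$ have order one, with, say, $p_1$ nonconstant. The field $\C(p,\dot p_1)$ is a finite extension of $\C(p_1)$. Differentiating minimal polynomials shows that it is closed under $d/dt$, so it equals $K_p$. Therefore $K_p$ is the field of meromorphic functions of a compact Riemann surface $X_p$; see \cite{Forster} for the standard facts on such surfaces. There is a unique meromorphic differential $\omega_0$ on $X_p$ such that
\begin{equation}\label{eq:omega}
df=\dot f\,\omega_0\quad\text{for all } f\in K_p.
\end{equation}
We set $\omega_i=p_i\omega_0$. Informally, $\omega_i=p_i\,dt$.

\textbf{Problem formulation:} we consider four questions.

\textbf{(1)} Does the slice at a universal signal determine the manifest behavior?

\textbf{(2)} Are there universal signals of finite order? Which signals of order one are universal?

\textbf{(3)} How much output data along such a signal determines the i/o function?

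\textbf{(4)} Which scalar polynomial maps generate universal signals in DT?

\section{Main results}\label{sec:main}

We take the questions in turn. All proofs are in Section \ref{sec:proofs}.

\subsection{Slices vs. behaviors}

\begin{theorem}\label{th:slice}
Let $p$ be universal, and let $\Sigma$ and $\hat\Sigma$ satisfy RC. If $\mathcal{B}_p(\Sigma)=\mathcal{B}_p(\hat\Sigma)$, then $\Sigma$ and $\hat\Sigma$ have the same set of i/o functions. Hence $\mathcal{B}(\Sigma)=\mathcal{B}(\hat\Sigma)$.
\end{theorem}

In \cite[Theorem 1]{PTM23}, the first conclusion is drawn from equality of all slices. Here one slice, chosen before the representations, is enough.

\subsection{Universal signals in continuous time}

The following classification is the central result of the paper.

\begin{theorem}\label{th:class}
An analytic scheduling signal $p$ of order one is universal if and only if $\omega_0,\ldots,\omega_{\NP}$ are linearly independent over $\C$ and have no poles on $X_p$.
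\end{theorem}

In particular, the genus of $X_p$ must be at least $\NP+1$. This rules out all trigonometric and elliptic signals of order one. It also rules out polynomial functions of solutions of scalar polynomial equations $\dot z=f(z)$, for which the genus is zero. Planar generators, however, suffice.

\begin{corollary}[Oscillators]\label{co:osc}
Let $z$ be a nonconstant real analytic solution of $\dot z^2=f(z)$ on $[0,\infty)$, where $f$ is a polynomial of degree $d\ge1$ with simple roots. Let $p=\phi(z)$ take values in $\mathbb{P}$, where $1,\phi_1,\ldots,\phi_{\NP}$ are linearly independent real polynomials of maximal degree $m$. Then $p$ is universal if and only if $d\ge 2m+3$.
\end{corollary}

For $m\ge\NP$, consider the solution of
\begin{equation}\label{eq:osc}
\ddot z+z^{2m+3}=0,\qquad z(0)=1,\quad \dot z(0)=0.
\end{equation}
It is periodic, and $\dot z^2=(1-z^{2m+4})/(m+2)$. This curve has genus $m+1$. If $\mathbf{c}+[-\varepsilon,\varepsilon]^{\NP}\subseteq\mathbb{P}$ with $\varepsilon>0$, then
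\begin{equation}\label{eq:pstar}
p^\star=\mathbf{c}+\varepsilon\,(z,z^2,\ldots,z^{\NP})
\end{equation}
is universal. So in CT, the behavior of every LPV-SSA is determined by the behavior of the periodic linear system $\Sigma(p^\star)$.

We do not classify signals of higher order, but we can decide the following cases.

\begin{proposition}\label{pr:higher}
In CT, the following hold.

\textbf{(i)} An analytic signal is not universal if one of its components satisfies a nontrivial homogeneous linear differential equation with coefficients in $\C[t]$.

\textbf{(ii)} If $\NP=1$ and $\mathbb{P}$ contains their ranges, then $\exp(\exp(\sin t))$ is universal and $\exp(\sin t)$ is not.
\end{proposition}

Part (i) covers polynomials, multisines with arbitrary frequencies, and linear chirps.

\subsection{A single periodic experiment}

Put $\kappa_g(n)=(g-1)n(n+1)+n$. All Taylor coefficients are taken at $t=0$.

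\begin{theorem}\label{th:jets}
In CT, the following hold.

\textbf{(i)} Let $p$ be universal of order one, let $g$ be the genus of $X_p$, and let $\dim\Sigma\le n$. If the first $\kappa_g(n)$ Taylor coefficients of $\Y_{\Sigma,x}(0,p)$ vanish, then $x\in\mathcal{N}$.

\textbf{(ii)} Let $m=(\NP+1)(\NU+1)-1$. Define $p^\star$ by \eqref{eq:osc}--\eqref{eq:pstar}, and put $u^\star_j=z^{j(\NP+1)}$ for $1\le j\le\NU$. Let $\Sigma$ and $\hat\Sigma$ have at most $n$ states. If $\Y_{\Sigma,x}(u^\star,p^\star)$ and $\Y_{\hat\Sigma,\hat x}(u^\star,p^\star)$ share their first $\kappa_{m+1}(2n+1)$ Taylor coefficients, then $\Y_{\Sigma,x}=\Y_{\hat\Sigma,\hat x}$. In particular, two controllable behaviors of LPV-SSAs which share one trajectory $(y,u^\star,p^\star)$ are equal.

\textbf{(iii)} Let $(u,p)$ be any analytic pair. If the first $N$ Taylor coefficients of the response to $(u,p)$ determine the i/o function among single-output LPV-SSAs with $n$ states, then $N\ge\NP n^2+(\NP+2)n$.
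\end{theorem}

For systems without input, apply (i) to the difference of two representations, using $p^\star$ with $m=\NP$. Then $4\NP n^2+2(\NP+1)n$ coefficients suffice. By (iii), this one signal is within a factor of four of the best analytic signal for every $n$, even if the latter is tailored to $n$.

\subsection{Universal signals in discrete time}

\begin{theorem}\label{th:dt}
Let $z(t+1)=f(z(t))$ be a real orbit of a real polynomial $f$ of degree $d$. Let $p=\phi(z)$ take values in $\mathbb{P}$, where $1,\phi_1,\ldots,\phi_{\NP}$ is a basis of the real polynomials of degree at most $\NP$. Then $p$ is universal if and only if $z$ takes infinitely many values and $d\ge\NP+2$.

In that case, if $\Sigma$ is observable, satisfies RC and has $n$ states, then $\Sigma(p)$ is observable on every interval of length $nd^n+n$.
\end{theorem}

No genericity of the initial value $z(0)$ is needed beyond the orbit being infinite.

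\subsection{Relationship with the prior results}\label{sec:prior}

By \cite[Theorem 4]{PTM23}, an observable LPV-SSA in CT is structurally observable: some minor of its observability matrix is a nonzero polynomial in $p,\dot p,\ddot p,\ldots$. It follows that analytic signals which satisfy no algebraic differential relation are universal. Such signals have infinite order. Theorem \ref{th:class} lowers the order to one, the least possible. Unlike \cite{SW08}, it concerns only LPV-SSAs, and this restriction is what makes a polynomial generator possible.

The sufficiency part of Theorem \ref{th:class} uses a known geometric fact. On a compact Riemann surface, a subbundle of a trivial bundle which is preserved by a holomorphic connection is constant. See Biswas, Hai and dos Santos \cite[proof of Proposition 3.7]{BHS}, where the equivalent statement for quotients is used to compute differential Galois groups. We include a short proof. The necessity part goes in the opposite direction: from any pole, it constructs an LPV-SSA which contains a copy of the signal. It uses iterated integrals \cite{Chen} and the classical construction of singular curves from local subalgebras \cite[Ch.~IV]{Serre}.

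Bounding an order of vanishing by counting the zeros of a Wronskian, as in Theorem \ref{th:jets}(i), is also a classical method \cite{BB85}. Iterated integrals and Wronskians were recently used for identity testing of noncommutative polynomials \cite{BLM26}; see also \cite{OAI26}. In our notation, such polynomials correspond to jointly nilpotent matrices $A_i$. Theorem \ref{th:jets} allows arbitrary matrices.

\begin{example}
Let $\NP=1$ and $\mathbb{P}=\R$. A nonzero solution of
\[
\ddot p+p+\epsilon p^5=0,\qquad \epsilon\ge0,
\]
satisfies $\dot p^2=f(p)$ with $f(z)=E-z^2-\epsilon z^6/3$ and $E>0$. For $\epsilon>0$, the nonzero roots of $f'$ satisfy $\epsilon z^4=-1$. There $f(z)=E-2z^2/3\ne0$, because $z^2$ is imaginary. Also $f(0)\neq0$, so $f$ has simple roots. By Corollary \ref{co:osc}, the signal is universal for every $\epsilon>0$, but not for $\epsilon=0$.

In DT, let $\theta/\pi$ be irrational. The signals $\cos(3^t\theta)$ and $\cos(2^t\theta)$ are infinite orbits of $4z^3-3z$ and $2z^2-1$. By Theorem \ref{th:dt}, the first is universal and the second is not.
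\end{example}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Auxiliary results: invariant subspaces and obstructions}

In this subsection, time is continuous and $p$ is analytic. Let $K\supseteq K_p$ be a field of meromorphic functions on $[0,\infty)$ which is closed under $d/dt$. Given $\Sigma$, define
\[
N_0=C(p),\qquad N_{k+1}=\dot N_k+N_kA(p),
\]
and let $L=\bigcap_k\ker N_k\subseteq K^n$.

\begin{lemma}\label{le:inv}
\textbf{(i)} If $L=0$, then $\Sigma(p)$ is observable on every interval of positive length.

\textbf{(ii)} If $v\in L$, then $C(p)v=0$ and $\dot v-A(p)v\in L$.

\textbf{(iii)} If $r=\dim L\ge1$ and $w$ spans $\bigwedge^rL$, then there are constant matrices $G_i$ and $\lambda\in K$ such that
\begin{equation}\label{eq:plucker}
\dot w=\sum_{i=0}^{\NP}p_iG_iw+\lambda w.
\end{equation}
If the ratios of the nonzero coordinates of $w$ lie in a subfield $F$, then $L$ has a basis in $F^n$.
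\end{lemma}

\begin{proof}
For zero input, $y^{(k)}=N_kx$. If $L=0$, some $n\times n$ minor of the stacked matrices $N_k$ is a nonzero analytic function. If $y=0$ on an interval, then $x$ vanishes wherever this minor does not. This gives (i). Part (ii) follows from
\[
N_k(\dot v-A(p)v)=\tfrac{d}{dt}(N_kv)-N_{k+1}v.
\]
For (iii), write $w=v_1\wedge\cdots\wedge v_r$ with a basis $v_1,\ldots,v_r$ of $L$. Let $G_i$ act on $\bigwedge^r\C^n$ by applying $A_i$ to one factor at a time and summing. By (ii) and the product rule, $\dot w-\sum_ip_iG_iw\in\bigwedge^rL=Kw$. Finally, the entries of the reduced echelon basis of $L$ are, up to sign, ratios of coordinates of $w$.
\end{proof}

The next lemma isolates the mechanism of Example \ref{ex:duffing}.

\begin{lemma}\label{le:obs}
Let $V$ be a finite-dimensional complex space of meromorphic functions on $[0,\infty)$ with $\dot V\subseteq\sum_{i=0}^{\NP}p_iV$. Suppose that $\sum_{i=0}^{\NP}p_if_i=0$ for some $f_i\in V$, not all zero. Then $p$ is not universal.
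\end{lemma}

\begin{proof}
Let $v$ be a column formed by a basis of $V$, and let $I$ be an interval free of its poles. There are complex matrices $A_i$, and rows $C_i$ not all zero, such that $\dot v=A(p)v$ and $C(p)v=0$. Separating real and imaginary parts gives an LPV-SSA $\Sigma$ with two outputs. On $I$, the function $\Pi v$ is a solution of $\Sigma_{\mathrm O}(p)$ with zero input and zero output. If $p$ were universal, then $v(t)\in\mathcal{N}$ on $I$. Hence $C_iv=0$ for all $i$, which contradicts the independence of the entries of $v$.
\end{proof}

\subsection{Slices vs. behaviors: proof of Theorem \ref{th:slice}}

As in \cite{PTM23}, run $\Sigma$ and $\hat\Sigma$ in parallel and subtract their outputs. Let $\Sigma_e$ be the observability reduction of this \emph{difference system}. It satisfies RC, and
\[
\Y_{\Sigma_e,\Pi(x,\hat x)}=\Y_{\Sigma,x}-\Y_{\hat\Sigma,\hat x}.
\]
Choose $t_{\mathrm o}>0$ such that $\Sigma_e(p)$ is observable on $[0,t_{\mathrm o}]$.

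Let $u$ vanish on $[0,t_{\mathrm o}]$. Since the slices agree, there is $\hat x$ with $\Y_{\Sigma_e,\Pi(0,\hat x)}(u,p)=0$. Restriction to $[0,t_{\mathrm o}]$ gives $\Pi(0,\hat x)=0$. Thus $\Y_{\Sigma_e,0}(u,p)=0$ for every such $u$.

Let $x_e$ be the corresponding state trajectory and fix $t_1$. Replacing $u$ by zero on $[t_1,\infty)$ leaves $x_e(t_1)$ unchanged, and the output is still zero. Universality gives $x_e(t_1)=0$. So $x_e=0$ for all such $u$. Hence the matrices $B_e(p(t))$ and $D_e(p(t))$ of $\Sigma_e$ vanish for $t>t_{\mathrm o}$.

A nonzero affine function $c$ cannot vanish along $p$ on a half-line, because the system with a constant scalar state and output $c(p)x$ is observable and satisfies RC. Therefore $B_e=0$, $D_e=0$ and $\Y_{\Sigma_e,0}=0$.

Now take any $x$, and choose $\hat x$ with $\Y_{\Sigma,x}(0,p)=\Y_{\hat\Sigma,\hat x}(0,p)$. Then $\Pi(x,\hat x)=0$, so $\Y_{\Sigma,x}-\Y_{\hat\Sigma,\hat x}=\Y_{\Sigma_e,0}=0$. Exchanging $\Sigma$ and $\hat\Sigma$ completes the proof.

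\subsection{Classification: proofs of Theorem \ref{th:class}, Corollary \ref{co:osc} and Proposition \ref{pr:higher}}

\begin{proof}[Proof of Theorem \ref{th:class}, sufficiency]
Let $K=K_p$, let $\Sigma$ be observable, and suppose that $L\neq0$. Multiplying \eqref{eq:plucker} by $\omega_0$ gives
\[
dw=\sum_i\omega_iG_iw+\eta w,\qquad \eta=\lambda\omega_0.
\]
At a point $Q\in X_p$ with local coordinate $s$, write $w=s^{m_Q}\tilde w$, where $\tilde w$ is holomorphic and $\tilde w(Q)\ne0$. Then
\[
\Big(\eta-m_Q\frac{ds}{s}\Big)\tilde w=d\tilde w-\sum_i\omega_iG_i\tilde w
\]
is holomorphic at $Q$. So the residue of $\eta$ at $Q$ is $m_Q$, and the residue theorem gives $\sum_Qm_Q=0$.

Each nonzero coordinate $w_j$ satisfies $\ord_Qw_j\ge m_Q$ and $\sum_Q\ord_Qw_j=0$. Hence $\ord_Qw_j=m_Q$ for all $Q$. The nonzero coordinates thus have the same divisor, and their ratios are constant. By Lemma \ref{le:inv}(iii), $L$ is spanned by $E=L\cap\C^n$.

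For $v\in E$, Lemma \ref{le:inv}(ii) gives $\sum_ip_iC_iv=0$ and $\sum_ip_iA_iv\in L$. The $p_i$ are linearly independent over $\C$, so $C_iv=0$. Applying the constant linear forms which vanish on $E$ shows likewise that $A_iv\in E$. This contradicts (F1). So $L=0$, and Lemma \ref{le:inv}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}, necessity]
If the $\omega_i$ are dependent, apply Lemma \ref{le:obs} with $V=\C$. Assume that they are independent and that one of them has a pole at $P$. Put
\[
e_Q=\min_i\ord_Q\omega_i,\qquad Z=\{Q\in X_p\mid e_Q>0\}.
\]
The set $Z$ is finite and $P\notin Z$. We construct $V$ from functions with a pole only at $P$, subject to local conditions at the points of $Z$.

\emph{Step 1: the local conditions.}
Fix $Q\in Z$, and choose a local coordinate $s$ at $Q$ with $\omega_0=d(s^\nu)$. Laurent expansion embeds $K_p$ in $\C((s))$. For words $\alpha$ over $\{0,\ldots,\NP\}$, define
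\[
h_\emptyset=1,\qquad h_{i\alpha}=\int_0^sh_\alpha\,\omega_i .
\]
Since $\ord h_\alpha\ge|\alpha|$, every sum $\sum_\alpha c_\alpha h_\alpha$ with $c_\alpha\in\C$ converges in $\C[[s]]$. Let $I_Q$ be the set of these sums. By the product rule and induction, $h_\alpha h_\beta$ is a linear combination of the $h_\gamma$ with $|\gamma|=|\alpha|+|\beta|$. So $I_Q$ is an algebra. The words $0\cdots0$ show that it contains $\C[[s^\nu]]$. By construction,
\begin{equation}\label{eq:local}
dI_Q\subseteq\sum_iI_Q\,\omega_i .
\end{equation}

The fraction field $F$ of $I_Q$ lies between $\C((s^\nu))$ and its cyclic extension $\C((s))$. Hence $F=\C((s^l))$ for a divisor $l$ of $\nu$, and $F$ is closed under $f\mapsto df/\omega_0$. It contains $p_i=dh_i/\omega_0$, so by \eqref{eq:omega} it contains $K_p$. As $K_p$ has an element of order one at $Q$, we get $l=1$.

The elements $1,s,\ldots,s^{\nu-1}$ therefore have a common denominator $b\in I_Q\setminus\{0\}$. They generate $\C[[s]]$ as a module over $\C[[s^\nu]]$, so $b\,\C[[s]]\subseteq I_Q$. Thus there is an integer $c\ge1$ such that
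\begin{equation}\label{eq:cond}
s^c\,\C[[s]]\subseteq I_Q\quad\text{for all }Q\in Z.
\end{equation}

\emph{Step 2: global functions.}
Let $R\subseteq K_p$ be the ring of functions without poles outside $P$. It is a Dedekind domain with fraction field $K_p$, and its maximal ideals correspond to the points $Q\ne P$. Define
\begin{align*}
S&=\{f\in R\mid f\in I_Q\text{ for all }Q\in Z\},\\
J&=\{f\in R\mid \ord_Qf\ge c\text{ for all }Q\in Z\},
\end{align*}
and $M=\sum_iS\omega_i$. By \eqref{eq:cond}, $J\subseteq S$. We claim that $dS\subseteq M$.

The $R$-module $\sum_iJ\omega_i$ is $\omega_0$ times a fractional ideal. So it consists of exactly those meromorphic differentials $\theta$ for which
\begin{equation}\label{eq:orders}
\ord_Q\theta\ge\begin{cases}c+e_Q,&Q\in Z,\\ e_Q,&Q\notin Z\cup\{P\}.\end{cases}
\end{equation}
Let $f\in S$. By \eqref{eq:local}, at each $Q\in Z$ we have $df=\sum_ia_{i,Q}\,\omega_i$ with $a_{i,Q}\in I_Q$. The Chinese remainder theorem gives $a_i\in R$ with $a_i\equiv a_{i,Q}$ modulo $s^c$ at every $Q\in Z$. By \eqref{eq:cond}, $a_i\in S$.

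The differential $\theta=df-\sum_ia_i\omega_i$ satisfies the first line of \eqref{eq:orders} by construction. It satisfies the second line because at those points $df$ is holomorphic and $e_Q\le0$. Hence $\theta\in\sum_iJ\omega_i$, and $df\in M$.

\emph{Step 3: a finite-dimensional subspace.}
Let $\mu=-e_P\ge1$, and choose $j$ with $\ord_P\omega_j=-\mu$. For $k\ge0$ put
\begin{align*}
S_k&=\{f\in S\mid\ord_Pf\ge-k\},\\
M_k&=\{\theta\in M\mid\ord_P\theta\ge-k-\mu\}.
\end{align*}
Every $\theta\in M_0$ has $\ord_Q\theta\ge e_Q$ at all points. So $M_0$ is finite-dimensional, and $\dim M_k\le\dim M_0+k$.

By the Riemann--Roch theorem, there is $k_0\ge0$ such that for each $l>k_0$, the ideal $J$ contains a function $f_l$ with a pole of exact order $l$ at $P$. Cancelling leading terms at $P$ by multiples of $f_l\omega_j$ gives
\[
M_k\subseteq M_{k_0}+S_k\omega_j\qquad(k\ge k_0).
\]
The finite-dimensional space $M_{k_0}$ lies in $\sum_iS_k\omega_i$ for all large $k$. For those $k$, we obtain $M_k=\sum_iS_k\omega_i$. Since $\mu\ge1$, Step 2 yields
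\[
dS_k\subseteq M_k=\sum_iS_k\omega_i .
\]
For large $k$ this sum is not direct, because
\[
(\NP+1)\dim S_k\ge2(k-k_0)>\dim M_0+k.
\]
After division by $\omega_0$, these are the two hypotheses of Lemma \ref{le:obs} for $V=S_k$. So $p$ is not universal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:osc}]
The field $\C(z,\dot z)$ is closed under $d/dt$, since $\ddot z=f'(z)/2$. It is the function field of the compact Riemann surface $X$ of $v^2=f(z)$, and it contains $K_p$. So $p$ has order one, and there is a nonconstant holomorphic map $X\to X_p$. Under this map, $\omega_i$ pulls back to $\phi_i(z)\,dz/v$, where $\phi_0=1$. These differentials are independent, and a differential is holomorphic exactly when its pullback is.

The differential $dz/v$ is holomorphic over finite values of $z$. If $\deg\phi_i=k$, then the order of $\phi_i(z)\,dz/v$ over $z=\infty$ is $d/2-k-2$ for even $d$, and $d-2k-3$ for odd $d$. In both cases it is nonnegative exactly when $d\ge2k+3$. Now apply Theorem \ref{th:class}.
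\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:higher}]
(i) Write the equation as $\sum_{j=0}^k(b_jp_i)^{(j)}=0$, with $b_j\in\C[t]$ and $b_k\ne0$. Put $v_l=\sum_{j=l}^k(b_jp_i)^{(j-l)}$. Then
\[
v_0=0,\qquad \dot v_l=v_{l-1}-p_ib_{l-1},\qquad v_k-p_ib_k=0.
\]
Apply Lemma \ref{le:obs} to the span of the $v_l$ and of the polynomials of degree at most $\max_j\deg b_j$.

(ii) For the signal $q=\exp(\sin t)$, apply Lemma \ref{le:obs} to the span of $1,\cos t,\sin t,q$.

Now let $p=e^q$, and let $\Lambda=\C[e^{\mathrm{i}t},e^{-\mathrm{i}t}]$. The entire functions $e^{-\mathrm{i}t},q,p$ are algebraically independent. Indeed, along $t=\pi/2+\mathrm{i}\tau$, $\tau\to+\infty$, the first is unbounded and each of the others grows faster than every power of the preceding one. So $R=\Lambda[q,p]$ has unique factorization. It is closed under $d/dt$, since $\dot q=q\cos t$ and $\dot p=pq\cos t$. Let $K$ be its fraction field.

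Let $\Sigma$ be observable and suppose that $L\ne0$. Choose $w$ in \eqref{eq:plucker} with coprime entries in $R$. Then $\lambda w$ has entries in $R$, so $\lambda\in R$. Differentiation does not raise the degree in $p$. Hence $\lambda=\lambda_0+\lambda_1p$ with $\lambda_0,\lambda_1\in\Lambda[q]$. Write $w=\sum_jw_jp^j$, $w_{-1}=0$ and $T=d/dt-G_0-\lambda_0$. Then
\begin{equation}\label{eq:coef}
Tw_j+jq(\cos t)\,w_j=(G_1+\lambda_1)w_{j-1}.
\end{equation}
Taking $j=\deg_pw+1$ shows that $-\lambda_1$ is an eigenvalue of $G_1$, so $\lambda_1$ is constant. By coprimality, $w_0\ne0$. Comparing degrees in $q$ in $Tw_0=0$ gives $\lambda_0\in\Lambda$.

For a nonzero vector $a$ over $\Lambda$,
\[
T(aq^k)=\big(\dot a-G_0a+(k\cos t-\lambda_0)a\big)q^k .
\]
The highest and lowest powers of $e^{\mathrm{i}t}$ show that this can vanish only if $k\cos t-\lambda_0$ is constant. That happens for at most one $k$. As $Tw_0=0$, there is such a value $k_0$, and $w_0=aq^{k_0}$.

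Suppose that $j\ge1$ is minimal with $w_j\ne0$. Let $k_-\le k_+$ be the lowest and highest exponents of $q$ in $w_j$. The right side of \eqref{eq:coef} contains no power of $q$ other than $q^{k_0}$. The left side has a nonzero term in $q^{k_++1}$, so $k_++1=k_0$. Then $k_-\ne k_0$, and the left side also has a nonzero term in $q^{k_-}$. This is impossible. Thus $w=aq^{k_0}$, and by Lemma \ref{le:inv}(iii), $L$ is spanned by $L'=L\cap\Lambda^n$.

The functions $1,p$ are independent over the fraction field of $\Lambda$. So for $v\in L'$, Lemma \ref{le:inv}(ii) gives $C_0v=C_1v=0$, $A_1v\in L'$ and $\dot v-A_0v\in L'$. Let $E\subseteq\C^n$ be the span of all values $v(t)$ with $v\in L'$. It also contains all values $\dot v(t)$. Hence $E$ is nonzero, invariant under $A_0,A_1$, and annihilated by $C_0,C_1$. This contradicts (F1), so $L=0$.
\end{proof}

\subsection{Taylor coefficients: proof of Theorem \ref{th:jets}}

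(i) Treat each output component separately and pass to the observability reduction. Since $\kappa_g$ is increasing, we may assume that $\Sigma$ is observable and has one output and $n\ge1$ states. We must show that the state trajectory satisfies $x(0)=0$.

The proof of Theorem \ref{th:class} gives $L=0$. If a row $N_k$ lies in the $K_p$-span of its predecessors, then so do all later rows. Therefore the matrix $O$ with rows $N_0,\ldots,N_{n-1}$ has a nonzero determinant $\Delta\in K_p$.

At any point of $X_p$, choose a local coordinate $s\in K_p$ and write $\omega_0=a\,ds$. Then $d/ds=a\,d/dt$, and $aA(p)$ and $aC(p)$ are holomorphic at that point. So are the rows
\[
\tilde N_0=aC(p),\qquad \tilde N_{k+1}=\frac{d\tilde N_k}{ds}+\tilde N_k\,aA(p).
\]
By induction, $\tilde N_k-a^{k+1}N_k$ is a $K_p$-linear combination of $N_0,\ldots,N_{k-1}$. Hence $a^{n(n+1)/2}\Delta$ is holomorphic there. It follows that the divisor
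\begin{equation}\label{eq:div}
\operatorname{div}\Delta+\tfrac12n(n+1)\operatorname{div}\omega_0
\end{equation}
is nonnegative. Its degree is $(g-1)n(n+1)$.

The order of vanishing at $t=0$ is a nontrivial discrete valuation of $K_p$ over $\C$. So it equals $e\cdot\ord_Q$ for a point $Q\in X_p$ and an integer $e\ge1$. At this point, $a=1/\dot s$ has order $1-e$ in $t$. Since $\omega_0$ is holomorphic, $e=1$ and $\ord_Q\omega_0=0$. By \eqref{eq:div}, $\Delta$ vanishes at $t=0$ to order at most $(g-1)n(n+1)$. On the other hand,
\[
\Delta x=\operatorname{adj}(O)\,(y,\dot y,\ldots,y^{(n-1)})^\top
\]
vanishes to order at least $\kappa_g(n)-n+1=(g-1)n(n+1)+1$. Hence $x(0)=0$.

(ii) Put $u_0=1$. Adjoin a constant state $\theta$ to the difference system of $\Sigma$ and $\hat\Sigma$, and replace $u$ by $u\theta$. The result is an LPV-SSA without input, with at most $2n+1$ states and scheduling set $\R^m$. Its scheduling variables are the products $p_iu_j$ with $(i,j)\ne(0,0)$. From the state $(x,\hat x,1)$, its output is $\Y_{\Sigma,x}(u,p)-\Y_{\hat\Sigma,\hat x}(u,p)$.

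The products $p_i^\star u_j^\star$, including the constant $1$, form a basis of the polynomials in $z$ of degree at most $m$. By Corollary \ref{co:osc}, they define a universal signal. Its field is $\C(z,\dot z)$, so its genus is $m+1$. By (i), the output from $(x,\hat x,1)$ vanishes for every scheduling signal. Thus $\Y_{\Sigma,x}=\Y_{\hat\Sigma,\hat x}$.

For the last claim, apply this to minimal realizations of the two behaviors. Subtracting the responses to zero input gives $\Y_{\Sigma,0}=\Y_{\hat\Sigma,0}$. By (F2), the realizations are isomorphic.

(iii) Let $\mathbf{e}_1,\ldots,\mathbf{e}_n$ be the standard basis. Consider single-output systems with $B=0$, $D=0$, initial state $\mathbf{e}_1$, and $A_0\mathbf{e}_j=\mathbf{e}_{j+1}$ for $j<n$. The remaining entries of the $A_i$ and $C_i$ give $\NP n^2+(\NP+2)n$ parameters. The observable systems form a nonempty open subset $\Omega$ of the parameter space.

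Suppose that two systems in $\Omega$ have the same i/o function. The space $\mathcal{N}$ of their difference system contains $(\mathbf{e}_1,\mathbf{e}_1)$. By invariance, it contains all $(\mathbf{e}_j,\mathbf{e}_j)$, and hence all pairs $(v,v)$. So $C_i=\hat C_i$ and $((A_i-\hat A_i)v,0)\in\mathcal{N}$. Observability gives $A_i=\hat A_i$.

The first $N$ Taylor coefficients thus define a continuous injection $\Omega\to\R^N$. Invariance of domain gives the bound.

\subsection{Discrete time: proof of Theorem \ref{th:dt}}

\emph{Sufficiency.}
Let $\Sigma$ be observable and satisfy RC, and let $\zeta$ be an indeterminate. The matrices $\bar A=A(\phi(\zeta))$ and $N_0=C(\phi(\zeta))$ have degree at most $\NP$. By RC, $\det\bar A\ne0$. Put $N_{k+1}=(N_k\circ f)\bar A$. For zero input,
\begin{equation}\label{eq:dtout}
y(t+k)=N_k(z(t))\,x(t).
\end{equation}

For a subspace $L\subseteq\C(\zeta)^n$, let $L^f$ be the span of the vectors $v\circ f$ with $v\in L$. Composition with $f$ is a field embedding, so it preserves ranks, and $\dim L^f=\dim L$. The spaces $L_k=\bigcap_{j<k}\ker N_j$ therefore satisfy
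\[
L_{k+1}=\ker N_0\cap\bar A^{-1}L_k^f .
\]
This decreasing sequence is stationary once two consecutive terms agree. So $L=L_n$ satisfies $\bar AL\subseteq L^f$, and equality holds by dimension.

Suppose that $L\ne0$. By Forney \cite{Forney}, $L$ has a polynomial basis $v_1,\ldots,v_r$ whose values at each point of $\C$ are independent and whose leading coefficient vectors are independent. Moreover, for any basis with these two properties, each polynomial vector in its span has the form $\sum_jc_jv_j$ with polynomials $c_j$, and has degree $\max_j(\deg c_j+\deg v_j)$.

Let $v_r$ have the largest degree, say $a$. The basis $v_1\circ f,\ldots,v_r\circ f$ of $L^f$ has the same two properties, and $\deg(v_r\circ f)=da$. The vectors $\bar Av_j$ span $L^f$, so the expansion of one of them involves $v_r\circ f$. Hence
\[
da\le a+\NP .
\]
Since $d\ge\NP+2$, this forces $a=0$. Thus $L=L^f$ is spanned by $E=L\cap\C^n$. As in CT, independence of $1,\phi_1,\ldots,\phi_{\NP}$ gives $A_iE\subseteq E$ and $C_iE=0$. This contradicts (F1).

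So $L=0$, and some $n\times n$ minor $\Delta$ of the stacked matrices $N_0,\ldots,N_{n-1}$ is nonzero. Since $\deg N_k\le\NP(1+d+\cdots+d^k)<d^{k+1}$, we have $\deg\Delta<nd^n$. The points of an infinite orbit are pairwise distinct. Hence for each $t_1$ there is $t\in[t_1,t_1+nd^n)$ with $\Delta(z(t))\ne0$. If $y=0$ on $[t_1,t_1+nd^n+n]$, then \eqref{eq:dtout} gives $x(t)=0$, and RC gives $x(t_1)=0$.

\emph{Necessity.}
If the orbit is finite, then $p_1$ has some period $T$ from some time $t_1$ on. Let $A$ shift $x_1,\ldots,x_T$ cyclically and fix $x_{T+1}$, and put $y=x_1-p_1x_{T+1}$. This system is observable and satisfies RC. Started at time $t_1$ from $(p_1(t_1),\ldots,p_1(t_1+T-1),1)$, it has zero output.

If $d\le\NP+1$, there are affine functions $\ell,h$ on $\R^{\NP}$ with $\ell(\phi(\zeta))=\zeta$ and $f(\zeta)=f(0)+\zeta\,h(\phi(\zeta))$. Take
\[
A(\mathbf{p})=\begin{bmatrix}1&0&0\\ f(0)&h(\mathbf{p})&1\\ -\ell(\mathbf{p})&1&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.
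\]
Here $\det A(\mathbf{p})=-1$, so RC holds. A vector in $\mathcal{N}$ satisfies $x_3=0$ and $x_2=\ell(\mathbf{p})x_1$ for all $\mathbf{p}$. Since $\ell$ is nonconstant, $\mathcal{N}=0$. Yet $x(t)=(1,z(t),0)$ is a nonzero solution with zero output. So $p$ is not universal.

\section{Conclusions}

The observability revealing signal of \cite{PTM23} can be chosen once for all LPV-SSAs satisfying RC, and a fixed polynomial system can generate it. In CT, the universal signals of order one are exactly those given by independent holomorphic differentials. In DT, with the readout of Theorem \ref{th:dt}, universality of an infinite orbit depends only on the degree of the map. We leave open the classification of signals of order two and higher, the shortest observation horizon in DT, and the sensitivity of these experiments to noise.

\end{document}
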